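# Tight Round Complexity of Drift-Corrected Local Updates for Cross-Device Federated Minimax Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In cross-device federated learning, clients keep no state between rounds, so client drift is usually countered by correcting local gradients with a freshly collected global one. The CD-MAGE algorithm of Xie et al. applies this correction to local gradient descent-ascent. We determine how many rounds its local steps save on strongly convex-strongly concave problems. Let $\kappa$ be the condition number, $K$ the number of local steps and $S$ the number of clients per phase. Under arbitrary heterogeneity and the best constant step sizes, reducing the error by a constant factor takes $\Theta(\kappa^2/\min\{K,S,\kappa^{2/3}\})$ rounds. The best exponent of $\kappa$ is therefore $4/3$, where earlier analyses gave $2$. We also find the exact dependence on $\chi$, the mean-square second-order dissimilarity of the clients divided by the strong convexity constant. Finally, we allow other local solvers. With exact aggregation, a proximal solver needs $O(1+\chi^{4/3})$ rounds, improving the known $O(1+\chi^2)$, and no linear local solver improves on the order $\min\{\kappa,\chi^{4/3}\}$.

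## 1 Introduction

Federated minimax problems arise when a robust or adversarial model is trained on data that remain on users' devices. The server reaches only a small sample of the devices in each round and may never meet the same device twice. For this setting, Xie et al. (2021) proposed CD-MAGE. One cohort of clients estimates the global gradient. A second cohort takes $K$ local descent-ascent steps corrected by this estimate, and the server averages the results.

The local steps are meant to save communication, yet the guarantee for CD-MAGE does not improve with $K$. The published version of that work asks whether it does under other assumptions. We study a quantitative form of this question. *On strongly convex-strongly concave problems, how much do corrected local steps save, and what limits the saving?* An answer has to deal with three difficulties.

(i) **Rotation.** Descent-ascent iterates can circle the solution many times before they approach it. A small error per round can outweigh the contraction.

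(ii) **Residual drift.** Heterogeneity leaves an error of third order in the length of a round, however small the individual steps are. Balancing its norm against the contraction suggests $\kappa^{3/2}$ rounds. The true exponent is smaller, because this error cancels across rounds.

(iii) **Limited smoothness.** On quadratic problems the cancellation follows from a Taylor expansion. For general Lipschitz gradients no such expansion is available.

**Contribution.** (i) We prove matching upper and lower bounds for CD-MAGE with constant step sizes. Above its noise floor, it reduces the error by a constant factor every

$$\Theta\Big(1+\frac{\kappa^2}{K}+\frac{\chi^2}{S}+\min\{\chi^2,(\kappa\chi)^{2/3}\}\Big)$$

rounds in the worst case. Arbitrary heterogeneity is the case $\chi=\kappa$. The upper bound needs only Lipschitz gradients and allows local minibatches. (ii) We show that a proximal local solver removes the term $\kappa^2/K$ and replaces the last term by $\chi^{4/3}$. (iii) We prove that no linear local solver, with any server step size, improves on the order $\min\{\kappa,\chi^{4/3}\}$ in this two-phase scheme. For minimization, the same scheme attains $O(1+\chi)$.

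**Notation.** We write $z=(x,y)$ and use $\|\cdot\|$ for the Euclidean and operator norms. For a random vector $X$, let $|X|_2=(\mathbb E\|X\|^2)^{1/2}$. In the proofs, $X=O(\theta)$ means $|X|_2\le C\theta$. The letters $c$ and $C$ denote positive absolute constants whose values may change.

## 2 Related Work

**Minimax Optimization.** On strongly convex-strongly concave problems, simultaneous gradient descent-ascent (GDA) with constant steps needs $\Theta(\kappa^2)$ iterations per constant-factor reduction (Lee, Cho, and Yun 2024). Extragradient needs $O(\kappa)$ (Korpelevich 1976; Tseng 1995). Our upper bound borrows two classical ideas. The first is the modified energy of geometric integration (Hairer, Lubich, and Wanner 2006). The second is that a nonexpansive map which nearly preserves distances is nearly affine (Zarantonello 1971; Dafermos and Slemrod 1973). Lemma 1 is a version of this fact for monotone operators.

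**Federated learning.** The correction in CD-MAGE goes back to DANE (Shamir, Srebro, and Zhang 2014) and SCAFFOLD (Karimireddy et al. 2020). For minimization, Jiang, Rodomanov, and Stich (2024) prove an $O(1+\chi)$ bound for DANE, and Tovmasyan et al. (2026) study sharp rates for SCAFFOLD.

For minimax problems, the closest methods are SCAFFOLD-S (Hou et al. 2021) and FedGDA-GT (Sun and Wei 2022). The latter is CD-MAGE with full participation and exact local gradients. To our knowledge, no bound below order $\kappa^2$ was known for these iterations under arbitrary heterogeneity. For corrected proximal steps on monotone operators, Sadiev, Condat, and Richtárik (2024) prove $O(1+\chi^2)$ under mean-square similarity.

Other designs are faster in some regimes. Order $\kappa$ is attained, up to logarithms, by a Catalyst outer loop (Hou et al. 2021) and by ProxSkip with stateful clients (Zhang et al. 2024). Order $1+\chi$ is optimal when the server holds its own data and similarity is uniform over clients (Beznosikov et al. 2021; Zhou, Ye, and Luo 2024). Our lower bounds concern the two-phase averaging scheme and do not apply to these methods.

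## 3 Problem Setting and Algorithms

For a client distribution $\mathcal D$, consider

$$\min_{x\in\mathbb R^p}\max_{y\in\mathbb R^q}\ \mathbb E_{i\sim\mathcal D}[f_i(x,y)].\tag{1}$$

Let $G_i=(\nabla_xf_i,-\nabla_yf_i)$, $G=\mathbb E_iG_i$ and $D_i=G_i-G$. We write $G_i(\cdot\,;\mathcal B)$ for the unbiased estimate of $G_i$ on a minibatch $\mathcal B$. Round $t$ of CD-MAGE has two phases, each with a fresh cohort of $S$ independent draws from $\mathcal D$.

(i) **Gradient collection phase.** The server computes the average $u_t$ of $G_i(z_t)$ over the first cohort.

(ii) **Parameter update phase.** Each client of the second cohort starts from $a^0=z_t$ and, for $0\le k<K$, computes

$$a^{k+1}=a^k-\Gamma\big(G_i(a^k;\mathcal B^k)-G_i(z_t;\mathcal B^k)+u_t\big),\qquad \Gamma=\operatorname{diag}(\eta I_p,\gamma I_q).\tag{2}$$

The minibatches are independent. The server sets $z_{t+1}$ to the average of the returned points $a^K$.

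We allow $S=\infty$, which means that both averages are exact expectations.

We also consider two variants of the second phase. With the *proximal solver*, client $i$ returns the solution $a$ of

$$a=z_t-h\big(G_i(a)-G_i(z_t)+u_t\big).\tag{3}$$

More generally, a *linear local solver* is any procedure that returns $z_t-\Psi(A_i)u_t$ whenever $G_i(z)=A_iz$. Here $\Psi$ is an arbitrary matrix-valued function that is the same in every round. This class contains (3) and the full-batch version of (2). It also contains local extragradient, alternating, momentum and Newton steps. A server step size can be absorbed into $\Psi$.

## 4 Convergence Analysis

All proofs are in the Appendix. We use the following assumptions.

**Assumption 1** (Lipschitz continuous gradient). Every $G_i(\cdot\,;\mathcal B)$ is $L$-Lipschitz.

**Assumption 2** (Strong convexity-concavity). For every $i,z,z'$, we have $\langle G_i(z)-G_i(z'),z-z'\rangle\ge\mu\|z-z'\|^2$, where $\mu>0$.

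Let $z^*$ be the unique zero of $G$.

**Assumption 3** (Dissimilarity). For some $\delta\in(0,L]$, some $\sigma,\beta\ge0$, and all $z,z'$,

$$\mathbb E_i\|D_i(z)-D_i(z')\|^2\le\delta^2\|z-z'\|^2,\qquad \mathbb E_i\|D_i(z)\|^2\le\sigma^2+\beta^2\|z-z^*\|^2.$$

We set $\kappa=L/\mu$ and $\chi=\delta/\mu$. Assumption 3 only requires $\mathbb E_i\|G_i(z^*)\|^2<\infty$. Indeed, its first part always holds with $\delta=L$, and its second with $\sigma^2=2\mathbb E_i\|G_i(z^*)\|^2$ and $\beta^2=2\delta^2$. The bounded gradient dissimilarity of Xie et al. is the case $\beta=0$. Assumption 2 is stronger than their Polyak-Łojasiewicz (PL) condition.

The next lemma takes the place of a Taylor expansion.

**Lemma 1.** *Let $F$ be monotone and $L$-Lipschitz. For all $a,b$ and $\lambda\in[0,1]$,*

$$\|F((1-\lambda)a+\lambda b)-(1-\lambda)F(a)-\lambda F(b)\|^2\le L\langle F(a)-F(b),a-b\rangle.$$

### 4.1 Analysis of CD-MAGE

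Define

$$R=1+\frac{\kappa^2}{K}+\frac{\beta^2}{\mu^2S}+\min\{\chi^2,(\kappa\chi)^{2/3}\}.$$

In this subsection the step sizes satisfy

$$\eta=\gamma,\qquad h:=\eta K\le \frac{c_0}{\mu R},\tag{4}$$

where $c_0\le1/3$ is a small absolute constant.

For the lemmas, rescale and translate so that $L=1$ and $z^*=0$. Let $\xi_t=u_t-G(z_t)$. Having defined $\xi_t$, subtract the constant $G_i(0)$ from each client's operator. This changes neither $G$ nor the differences in (2), and it gives $G_i(0)=D_i(0)=0$. Condition (4) implies

$$\eta\le\mu,\qquad \rho:=h\eta+\frac{h^2\beta^2}{S}+h^2\delta^2\min\{h,1\}^2\le3c_0h\mu\le1.\tag{5}$$

We follow a *test client* $i\sim\mathcal D$, independent of the run. It executes (2) in every round but never reports. Its iterates in round $t$ are denoted by $a_t^k$. The server's iterates form a time-homogeneous Markov chain, so we state the lemmas conditionally on $z_0=z$. Put

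$$\theta^2=\rho\|z\|^2+h^2\sigma^2/S,\qquad w^0=z,\qquad w^{k+1}=w^k-\eta G(w^k).$$

**Lemma 2.** *For $0\le j\le3$ and $0\le k\le K$, the vectors $a_j^k-w^{jK+k}$, $z_{j+1}-w^{(j+1)K}$ and $h\xi_j$ are $O(\theta)$. Moreover,*

$$\mathbb E\|z_1\|^2\le(1-h\mu)\|z\|^2+C\theta^2/\min\{h,1\}.$$

This suffices for long rounds, but it loses a factor $1/h$ for short ones. To recover that factor, consider the curve

$$d(s)=D_i\big(z-shG(z)\big),$$

which takes values in the space of square-integrable functions of $i$. For an interval $I$, let

$$\nu I=\inf_{\ell\text{ affine}}\ \sup_{s\in I}|d(s)-\ell(s)|_2 .$$

Write $\omega(z)$ for $\nu[0,2]$ as a function of the base point $z$, and let $\omega_j=|\omega(z_j)|_2$. Finally, let $H(z)=\mathbb E_i\|D_i(z)\|^2$ and $\alpha=\eta^2(K-1)(K-2)/6$.

The next lemma shows that the residual drift is an increment of $H$, provided that $d$ is nearly affine.

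**Lemma 3.** *If $h\le1/4$, then*

$$\mathbb E\big[\|z_1\|^2+\alpha H(z_1)\big]\le(1-h\mu/2)\|z\|^2+\alpha H(z)+C\theta(\theta+\omega_0).$$

The quantity $\omega_0$ need not be small. However, when it is large, Lemma 1 forces the iterates to slow down. We measure their speed over a sliding window of three rounds. Let $\mathbb E'$ integrate over the test client and its minibatches only, and define

$$g^{tK+k}=\mathbb E'G_i(a_t^k)\quad(0\le k<K),\qquad X^n=\eta\sum_{l=n}^{n+3K-1}g^l,\qquad U_t=\frac{\|X^{tK}\|^2}{2h}.$$

**Lemma 4.** *If $h\le1/4$, then*

$$\mathbb EU_1\le\mathbb EU_0-\tfrac12\omega_1^2+C\theta(\theta+\omega_0+\omega_1+\omega_2).$$

These estimates combine in the potential function

$$\mathcal L_t=\mathbb E\Big[\|z_t\|^2+\alpha H(z_t)+U_t+\tfrac16\big(\omega(z_t)^2-\omega(z_{t+1})^2\big)\Big].$$

In the original units, we obtain the following theorem.

**Theorem 1.** *Under Assumptions 1–3 and the step sizes (4), CD-MAGE satisfies*

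$$\mathbb E\|z_T-z^*\|^2\le3e^{-h\mu T/6}\|z_0-z^*\|^2+\frac{Ch\sigma^2}{\mu S}.$$

*In particular, for $\varepsilon\le\|z_0-z^*\|$, a suitable $h$ gives mean squared error at most $\varepsilon^2$ after*

$$O\Big(\Big(R+\frac{\sigma^2}{\mu^2S\varepsilon^2}\Big)\log\frac{2\|z_0-z^*\|}{\varepsilon}\Big)\ \text{rounds}.$$

**Remark 1.** Under arbitrary heterogeneity, $R$ is of order $\kappa^2/\min\{K,S,\kappa^{2/3}\}$. Local steps thus give a linear speedup over parallel GDA until $K$ reaches $\min\{S,\kappa^{2/3}\}$. When $\beta=0$, we have $R=O(\kappa^2/K+\kappa^{4/3})$ even for $S=1$.

### 4.2 A Matching Lower Bound

Our hard instances have scalar $x$ and $y$, exact local gradients, and

$$f_i(x,y)=\tfrac{\lambda_i}{2}(x^2-y^2)+b_ixy.\tag{6}$$

Call such an instance *admissible* if $\lambda_i\ge\mu$, $\lambda_i^2+b_i^2\le L^2$ and $\operatorname{Var}\lambda_i+\operatorname{Var}b_i\le\delta^2$. It then satisfies Assumptions 1–3 with $z^*=0$, $\sigma=0$ and $\beta=\delta$.

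**Theorem 2.** *Let $\kappa\ge2$ and define $R$ with $\beta=\delta$. For all $K,S,T$ and all constant step sizes $\eta,\gamma>0$, there are an admissible instance and a point $z_0\ne0$ for which CD-MAGE satisfies*

$$\mathbb E\|z_T\|^2\ge\max\{0,1-C/R\}^{2T}\|z_0\|^2.$$

**Remark 2.** The exponent $4/3$ comes from the skewness of the population. Take $\lambda_i=0$, $\eta=\gamma$, $S=\infty$ and $K\to\infty$ with $h$ fixed. Let $b_i$ have mean $\bar b$, variance $v$ and third central moment $m_3$. One round multiplies $\|z\|^2$ by

$$1+\tfrac{h^4}{12}\big(\bar b\,m_3-\bar b^2v\big)+O(h^5L^5).$$

A strongly coupled minority of clients therefore pushes the average outward. Strong convexity offsets this only if $h^3L^4=O(\mu)$.

### 4.3 Analysis of Other Local Solvers

A better local solver removes the dependence on $\kappa$.

**Theorem 3.** *Let $R'=1+\beta^2/(\mu^2S)+\chi^{4/3}$. Under Assumptions 1–3, the proximal solver (3) with $h\le1/(4\mu R')$ satisfies*

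$$\mathbb E\|z_T-z^*\|^2\le e^{-h\mu T/2}\|z_0-z^*\|^2+\frac{4h\sigma^2}{\mu S}.$$

No linear local solver removes the exponent $4/3$.

**Theorem 4.** *Suppose that $r:=\max\{8/\kappa,\,6\chi^{-4/3}\}<1$. For every linear local solver there is an admissible instance, with at most two types of clients, such that for all $S$ and $T$ some $z_0\neq0$ satisfies*

$$\mathbb E\|z_T\|^2\ge(1-r)^{2T}\|z_0\|^2.$$

**Remark 3.** Let $S=\infty$ and $\chi\ge1$. If each client returns $z_t-\eta(G_i(z_t-\eta u_t)-G_i(z_t)+u_t)$, the average is an extragradient step, which gives $O(\kappa)$ rounds. Together with Theorems 3 and 4, this shows that the best linear local solver needs $\Theta(\min\{\kappa,\chi^{4/3}\})$ rounds per constant-factor reduction.

## 5 Conclusion

We have determined the worst-case linear rate of CD-MAGE on strongly convex-strongly concave problems in terms of $\kappa$, $K$, $S$ and $\chi$. For exact aggregation, we have also found the best rate that any linear local solver can attain. The lower bounds use the mean-square notion of similarity and a rule that is the same in every round. They do not cover step-size schedules or server momentum. The upper bounds rely on monotonicity, and we make no claim for nonconvex-PL problems.

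## References

Beznosikov, A.; Scutari, G.; Rogozin, A.; and Gasnikov, A. 2021. Distributed saddle-point problems under similarity. arXiv:2107.10706.

Dafermos, C. M.; and Slemrod, M. 1973. Asymptotic behavior of nonlinear contraction semigroups. *Journal of Functional Analysis*, 13.

Hairer, E.; Lubich, C.; and Wanner, G. 2006. *Geometric Numerical Integration*. Springer, 2nd edition.

Hou, C.; Thekumparampil, K. K.; Fanti, G.; and Oh, S. 2021. Efficient algorithms for federated saddle point optimization. arXiv:2102.06333.

Jiang, X.; Rodomanov, A.; and Stich, S. U. 2024. Federated optimization with doubly regularized drift correction. In *ICML*.

Karimireddy, S. P.; Kale, S.; Mohri, M.; Reddi, S.; Stich, S.; and Suresh, A. T. 2020. SCAFFOLD: Stochastic controlled averaging for federated learning. In *ICML*.

Korpelevich, G. M. 1976. The extragradient method for finding saddle points and other problems. *Ekonomika i Matematicheskie Metody*, 12.

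Lee, J.; Cho, H.; and Yun, C. 2024. Fundamental benefit of alternating updates in minimax optimization. In *ICML*.

Sadiev, A.; Condat, L.; and Richtárik, P. 2024. Stochastic proximal point methods for monotone inclusions under expected similarity. arXiv:2405.14255.

Shamir, O.; Srebro, N.; and Zhang, T. 2014. Communication-efficient distributed optimization using an approximate Newton-type method. In *ICML*.

Sun, Z.; and Wei, E. 2022. A communication-efficient algorithm with linear convergence for federated minimax learning. In *NeurIPS*.

Tovmasyan, Z.; Hanzely, S.; Shulgin, E.; Richtárik, P.; and Stich, S. U. 2026. SCAFFOLD under Hessian similarity: Sharp convergence rates. arXiv:2610.35663.

Tseng, P. 1995. On linear convergence of iterative methods for the variational inequality problem. *Journal of Computational and Applied Mathematics*, 60.

Xie, J.; Zhang, C.; Shen, Z.; Liu, W.; and Qian, H. 2021. Efficient cross-device federated learning algorithms for minimax problems. arXiv:2105.14216. Published as "CDMA: A practical cross-device federated learning algorithm for general minimax problems" in *AAAI* 2023.

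Zarantonello, E. H. 1971. Projections on convex sets in Hilbert space and spectral theory. In *Contributions to Nonlinear Functional Analysis*. Academic Press.

Zhang, S.; Choudhury, S.; Stich, S. U.; and Loizou, N. 2024. Communication-efficient gradient descent-ascent methods for distributed variational inequalities: Unified analysis and local updates. In *ICLR*.

Zhou, Q.; Ye, H.; and Luo, L. 2024. Near-optimal distributed minimax optimization under the second-order similarity. arXiv:2405.16126.

# Appendix

## A Deferred proofs

Two facts are used throughout. Subtracting the mean does not increase $|\cdot|_2$. If the random points $a,b$ are independent of $i$, then $|D_i(a)-D_i(b)|_2\le\delta|a-b|_2$.

### A.1 Proof of Lemma 1

Let $p=(1-\lambda)a+\lambda b$, $\bar F=(1-\lambda)F(a)+\lambda F(b)$ and $Q=\langle F(a)-F(b),a-b\rangle$. For any vector $e$, add the monotonicity inequalities for the pairs $(p+e,a)$ and $(p+e,b)$ with weights $1-\lambda$ and $\lambda$. This gives

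$$0\le\langle F(p+e)-\bar F,e\rangle+\lambda(1-\lambda)Q\le\langle F(p)-\bar F,e\rangle+L\|e\|^2+Q/4.$$

Take $e=-(F(p)-\bar F)/(2L)$. ∎

### A.2 Proofs of the results in Section 4.1

The test client follows

$$a_j^{k+1}=a_j^k-\eta\big(G_i(a_j^k)-D_i(z_j)+\xi_j+\zeta_j^k\big).\tag{7}$$

Given $i$ and the past, the minibatch error $\zeta_j^k$ has mean zero and second moment at most $\|a_j^k-z_j\|^2$. The vector $\xi_j$ has mean zero and is independent of $i$. By (5), we have $h\delta\le1$, $K\eta^2\le1$ and $K\eta^2\|z\|^2\le\theta^2$. The constants in Lemmas 2–4 do not depend on $c_0$.

**Proof of Lemma 2.** Since $\eta\le\mu$, the maps $I-\eta G_i$ and $I-\eta G$ are nonexpansive. Hence

$$\|w^k\|\le\|z\|,\qquad \|w^k-w^l\|\le\min\{\eta|k-l|,2\}\,\|z\|.$$

Let $e_j^k=a_j^k-w^{jK+k}$. Assume inductively that $e_j^0=z_j-w^{jK}$ is $O(\theta)$, which is trivial for $j=0$. Then

$$h^2|\xi_j|_2^2\le\rho|z_j|_2^2+h^2\sigma^2/S\le C\theta^2.$$

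Writing $w=w^{jK+k}$, we have

$$e_j^{k+1}=\big[(I-\eta G_i)(a_j^k)-(I-\eta G_i)(w)\big]-\eta\big[D_i(w)-D_i(z_j)+\xi_j\big]-\eta\zeta_j^k.$$

The first bracket has norm at most $\|e_j^k\|$. The second is $O(\theta/h)$, because $\delta\min\{h,2\}\|z\|\le2\theta/h$ and $\delta\le1/h$. The last term is conditionally centered. Therefore

$$|e_j^{k+1}|_2^2\le\big(|e_j^k|_2+C\theta/K\big)^2+C\eta^2\big(|e_j^k|_2^2+\|z\|^2+\theta^2\big)\le(1+C/K)|e_j^k|_2^2+C\theta^2/K.$$

Thus $e_j^k=O(\theta)$ for all $k\le K$. The point $z_{j+1}$ is an average of conditional copies of $a_j^K$, so $|e_{j+1}^0|_2\le|e_j^K|_2$ by convexity. This completes the induction.

Next, square (7) with $j=0$. The squared step has expectation at most $C\eta^2(\|z\|^2+\theta^2+\theta^2/h^2)\le C\theta^2/K$. Also $\eta\,\mathbb E\langle\xi_0,a_0^k\rangle=\eta\,\mathbb E\langle\xi_0,e_0^k\rangle=O(\theta^2/K)$. Strong monotonicity gives

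$$\mathbb E\|a_0^{k+1}\|^2\le(1-2\eta\mu)\mathbb E\|a_0^k\|^2+2\eta\,\mathbb E\langle D_i(z),a_0^k\rangle+C\theta^2/K.\tag{8}$$

The expected inner product equals $\mathbb E\langle D_i(z),e_0^k\rangle$, which is at most $C\delta\|z\|\theta$. Now iterate (8), using $h\delta\|z\|\le\theta/\min\{h,1\}$ and $(1-2\eta\mu)^K\le1-h\mu$. Since $\mathbb E\|z_1\|^2\le\mathbb E\|a_0^K\|^2$, the last claim follows. ∎

**Proof of Lemma 3.** For $h\le1/4$ we have $h^2\delta\|z\|\le\theta$. For $k\le4K$,

$$w^k=z-k\eta G(z)+O(h^2\|z\|),\qquad\text{so}\qquad D_i(w^k)=d(k/K)+O(\theta).\tag{9}$$

By Lemma 2 and (9),

$$G_i(a_j^l)-D_i(z_j)=G(w^{jK+l})+d(j+l/K)-d(j)+O(\theta).$$

Let $\varphi$ be any mean-zero function of $i$ alone. It is orthogonal to the minibatch errors and to every vector that is independent of $i$. Summing (7) therefore gives, for $j\le3$,

$$\mathbb E\langle\varphi,a_j^k\rangle=-\eta\sum_{l<k}\mathbb E\big\langle\varphi,\,d(j+l/K)-d(j)\big\rangle+O(h\theta|\varphi|_2).\tag{10}$$

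Take $j=0$ and $\varphi=d(0)=D_i(z)$, so that $|\varphi|_2\le\delta\|z\|$. For $s\in[0,1]$, we have $d(s)-d(0)=s(d(1)-d(0))+O(\omega_0)$. Since $\eta^2\sum_{k<K}\sum_{l<k}l/K=\alpha$,

$$2\eta\sum_{k<K}\mathbb E\langle D_i(z),a_0^k\rangle=-2\alpha\,\mathbb E\langle d(0),d(1)-d(0)\rangle+O\big(\theta(\theta+\omega_0)\big).$$

The main term equals

$$\alpha\big(H(z)-|d(1)|_2^2+|d(1)-d(0)|_2^2\big).$$

Here $\alpha|d(1)-d(0)|_2^2\le h^4\delta^2\|z\|^2\le\theta^2$. Moreover $D_i(z_1)=d(1)+O(\theta)$, so

$$\alpha\,\big|\,\mathbb EH(z_1)-|d(1)|_2^2\,\big|\le Ch^2(\delta\|z\|\theta+\theta^2)\le C\theta^2.$$

Finally, $\|w^k\|\ge\frac34\|z\|$ for $k\le K$, which gives $\mathbb E\|a_0^k\|^2\ge\|z\|^2/4-C\theta^2$. Summing (8) over $k<K$ proves the lemma. ∎

**Proof of Lemma 4.** Fix $k<K$, and put

$$V^k=G_i(a_0^k)-G_i(a_3^k),\qquad Q^k=\mathbb E\langle V^k,a_0^k-a_3^k\rangle\ge0.$$

*Step 1: $Q^k$ controls the distance of $d$ from an affine function.* Apply Lemma 1 to $G_i$ with endpoints $a_0^k$ and $a_3^k$, and take expectations. Replace the endpoints by $w^k$ and $w^{3K+k}$, at a cost of $O(\theta)$. Then subtract the mean over $i$. For every $\lambda\in[0,1]$, this yields

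$$\big|D_i\big((1-\lambda)w^k+\lambda w^{3K+k}\big)-(1-\lambda)D_i(w^k)-\lambda D_i(w^{3K+k})\big|_2\le\sqrt{Q^k}+C\theta.$$

By (9), the first term is $d(k/K+3\lambda)+O(\theta)$. The remaining terms are affine in $\lambda$. Since $[k/K,k/K+3]$ contains $[1,3]$,

$$\nu[1,3]\le\sqrt{Q^k}+C\theta.\tag{11}$$

*Step 2: $Q^k$ shortens the window.* Let $Y^k=a_0^k-a_3^k-X^k$. Taking expectations in (7) and using $\mathbb Ez_{j+1}=\mathbb Ea_j^K$ shows that $\mathbb EY^k=0$. By Lemma 2, $g^l=G(w^l)+O(\theta)$ for $l<4K$. Hence both $X^k$ and $a_0^k-a_3^k$ equal $w^k-w^{3K+k}+O(\theta)$, and so $Y^k=O(\theta)$.

Lemma 2 also gives

$$V^k=\big[G(w^k)-G(w^{3K+k})\big]+\varphi+O(\theta),\qquad \varphi=D_i(w^k)-D_i(w^{3K+k}).$$

The bracket is deterministic, $\varphi$ has mean zero, $|\varphi|_2\le3h\delta\|z\|$, and $X^k$ is independent of $i$. Thus

$$\mathbb E\langle V^k,Y^k\rangle=\mathbb E\langle\varphi,a_0^k-a_3^k\rangle+O(\theta^2).$$

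Apply (10) with $j=0$ and $j=3$. The combination $d(s)-d(0)-d(3+s)+d(3)$ vanishes for affine functions, so it is $O(\nu[0,4])$. It follows that

$$\mathbb E\langle V^k,X^k\rangle\ge Q^k-C\theta\big(\theta+\nu[0,4]\big).$$

Now $X^{k+1}=X^k-\eta\,\mathbb E'V^k$, and $\eta|V^k|_2^2\le C\eta(h^2\|z\|^2+\theta^2)\le C\theta^2$. Square this recursion, sum over $k<K$ and divide by $2h$. We obtain

$$\mathbb EU_1\le\mathbb EU_0-\frac1K\sum_{k<K}Q^k+C\theta\big(\theta+\nu[0,4]\big).\tag{12}$$

*Step 3: changing the base point.* For $j\in\{1,2\}$ and $s\in[0,2]$, the points $z_j-shG(z_j)$ and $z-(j+s)hG(z)$ are at distance at most $C(\|z_j-w^{jK}\|+h^2\|z\|)$. Therefore

$$\big|\omega_j-\nu[j,j+2]\big|\le C\theta.$$

With (11), this gives $Q^k\ge\omega_1^2/2-C\theta^2$.

An affine function bounded by $m$ on a unit interval is bounded by $3m$ on the adjacent unit intervals. Comparing the affine approximations on $[0,2]$, $[1,3]$ and $[2,4]$ over their overlaps gives

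$$\nu[0,4]\le4\big(\nu[0,2]+\nu[1,3]+\nu[2,4]\big)\le C(\theta+\omega_0+\omega_1+\omega_2).$$

Substitute both bounds into (12). ∎

**Proof of Theorem 1.** Let $r_t=\mathbb E\|z_t\|^2$ and $N=h^2\sigma^2/S$. Suppose first that $h\le1/4$. Add Lemmas 3 and 4, and use

$$C\theta(\omega_0+\omega_1+\omega_2)\le\tfrac16(\omega_0^2+\omega_1^2+\omega_2^2)+C'\theta^2.$$

The terms in $\omega$ then sum to $\frac16(\omega_0^2-\omega_1^2)-\frac16(\omega_1^2-\omega_2^2)$. Apply the resulting inequality conditionally on $z_t$ and take expectations:

$$\mathcal L_{t+1}\le\mathcal L_t-\tfrac12h\mu r_t+C(\rho r_t+N).\tag{13}$$

We have $\alpha H(z)\le h^2\|z\|^2$ and $\omega(z)\le2h\|z\|$. Lemma 2 gives $\mathbb EU_0\le Ch(\|z\|^2+\theta^2)$ and $\mathbb E\|z_1\|^2\le C(\|z\|^2+\theta^2)$. Hence $|\mathcal L_t-r_t|\le Ch(r_t+N)$. Fix an absolute constant $h_0\le1/4$ such that

$$|\mathcal L_t-r_t|\le\tfrac12(r_t+N)\qquad\text{whenever }h\le h_0.$$

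Now choose $c_0$ small enough, depending on $h_0$. If $h\le h_0$, then (5) and (13) give $\mathcal L_{t+1}\le(1-h\mu/6)\mathcal L_t+CN$. Consequently

$$r_T\le2\mathcal L_T+N\le3e^{-h\mu T/6}r_0+CN/(h\mu).$$

If $h>h_0$, then (5) and Lemma 2 give $r_{t+1}\le(1-h\mu/2)r_t+CN$, which implies the same bound.

For the round count, take $h=\min\{c_0/(\mu R),\ c\mu S\varepsilon^2/\sigma^2\}$. ∎

### A.3 Proof of Theorem 2

On the instance (6), $G_i(z)=A_iz$ with

$$A_i=\lambda_iI+b_iJ,\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

The two cohorts are independent. Hence every linear local solver satisfies

$$\mathbb Ez_{t+1}=M\,\mathbb Ez_t,\qquad M=I-\mathbb E[\Psi(A_i)]\,\mathbb E[A_i].\tag{14}$$

For each $T$, some $z_0\ne0$ therefore has $\mathbb E\|z_T\|^2\ge\operatorname{spr}(M)^{2T}\|z_0\|^2$, where $\operatorname{spr}$ is the spectral radius. For CD-MAGE, $\Psi(A)=\sum_{k<K}(I-\Gamma A)^k\Gamma$. For identical clients, $M=(I-\Gamma A)^K$.

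We may assume that $\mathbb E\|z_T\|^2<\|z_0\|^2$ for every admissible instance and every $z_0\ne0$, since otherwise the theorem holds. Then $\operatorname{spr}(M)<1$ and $|\det M|<1$ on every admissible instance. By symmetry, assume $\eta\le\gamma$. We may also assume that $R$ exceeds a large absolute constant. We will show that $q:=\eta K\mu\le C/R$.

*Step 1: the term $\kappa^2/K$.* Identical clients with $(\lambda,b)=(L,0)$ force $\gamma\le2/L$. For identical clients with $(\lambda,b)=(\mu,L/2)$,

$$1>\det(I-\Gamma A)\ge1-2\gamma\mu+\eta\gamma L^2/4.$$

Thus $q\le8K/\kappa^2$. This gives $q\le C/R$ if $K\le3$ or $\chi\le128$. From now on, let $K\ge4$ and $\chi>128$.

*Step 2: rounds cannot be long.* Let $b_i=0$, and let $\lambda_i$ be uniform on $\{\mu,\mu+\delta/2\}$. The eigenvalue of $M$ in the $y$ direction is

$$1-\Big(\mu+\frac\delta4\Big)\,\mathbb E\,\frac{1-(1-\gamma\lambda_i)^K}{\lambda_i}\ \le\ 1-\frac\chi8\big(1-e^{-\gamma K\mu}\big).$$

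It exceeds $-1$, so $m:=\gamma K\mu\le32/\chi\le1/4$. Put $h=K\sqrt{\eta\gamma}$, and note that $h\delta\le32$. Put $\tau=\min\{hL/2,\tau_0\}$, where $\tau_0\le1/5$ is a small absolute constant. Then $\tau\ge ch\delta$.

In the remaining steps $\lambda_i=\mu$. In the coordinates $z'=\Gamma^{-1/2}z$, a round maps $z'$ to $z'-\bar\psi\bar Bz'$. Here $\bar B$ and $\bar\psi$ are the averages, over the first and second cohorts, of

$$B_i=\mu K\Gamma+hb_iJ\qquad\text{and}\qquad\psi(B_i)=\sum_{n\ge0}\pi_n(-B_i)^n,\qquad \pi_n=\binom K{n+1}K^{-n-1}\le\frac1{(n+1)!}.$$

Below we always have $\|B_i\|\le1/2$, and so $\|\bar\psi-I\|\le1/2$.

*Step 3: the term $\chi^2/S$.* Let $S<\infty$, and let $hb_i$ be uniform on $\{\pm s\}$ with $s=\min\{\tau,h\delta\}$. The random part of $\bar B$ is centered and independent of $\bar\psi$. Hence

$$\mathbb E\|z'_{t+1}\|^2\ge\Big(1-3m+\frac{s^2}{4S}\Big)\mathbb E\|z'_t\|^2.$$

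If this factor were at least one, a start with $y_0=0$ would give $\mathbb E\|z_T\|^2\ge\eta\,\mathbb E\|z_T'\|^2\ge\|z_0\|^2$. So $h^2\delta^2\le CSm$, that is, $q\le CS/\chi^2$.

*Step 4: the term $\min\{\chi^2,(\kappa\chi)^{2/3}\}$.* Let $\epsilon_i$ be Bernoulli with parameter $p=\min\{1/4,h^2\delta^2/\tau^2\}$, and set

$$s_i:=hb_i=\bar s+\tau(\epsilon_i-p),\qquad \bar s=\tau/200.$$

The variance $v=p(1-p)\tau^2$ of $s_i$ lies between $ch^2\delta^2$ and $h^2\delta^2$, and $|b_i|\le0.51L$. The instance is therefore admissible. The third central moment of $s_i$ is $m_3=(1-2p)\tau v\ge\tau v/2$.

First omit the term $\mu K\Gamma$ from $B_i$, and identify $-J$ with the imaginary unit $\mathrm j$. The mean map becomes multiplication by $M_0+E$, where

$$M_0=(1+\mathrm j\bar s/K)^K,\qquad E=\mathrm j\bar s\sum_{n\ge2}\pi_n\,\mathrm j^{\,n}\big(\mathbb Es_i^n-\bar s^{\,n}\big).$$

We have $|M_0|\ge1$ and $M_0=1+\mathrm j\bar s+O(\tau^2)$. The function $\sum_{n\ge4}\pi_n(\mathrm js)^n$ has second derivative $O(\tau^2)$ for $|s|\le2\tau$. Thus

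$$E=-\mathrm j\pi_2\bar sv+\pi_3\bar s(3\bar sv+m_3)+O(\tau^3v).$$

Since $K\ge4$, we have $\pi_3\ge1/256$ and $\pi_2\le1/6$. For small $\tau_0$, it follows that

$$|M_0+E|^2-1\ge2\operatorname{Re}(\overline{M_0}E)\ge2\bar s\tau v\Big(\frac1{512}-\frac1{1200}\Big)-C\tau^3v\ge c\tau^2v.$$

Restoring $\mu K\Gamma$ changes the mean map, and hence its determinant, by at most $Cm$. Therefore $1>\det M\ge1+c\tau^2v-Cm$, which gives $h^2\delta^2\min\{hL,1\}^2\le C\gamma K\mu$. Since $h^2=(\eta K)(\gamma K)$ and $h\ge\eta K$, we get

$$q\chi^2\min\{q\kappa,1\}^2\le C,\qquad\text{so}\qquad q\le\frac{C}{\min\{\chi^2,(\kappa\chi)^{2/3}\}}.$$

Steps 1, 3 and 4 show that $q\le C/R$. Finally, take identical clients with $(\lambda,b)=(\mu,0)$ and $y_0=0$. Then $|x_T|=(1-\eta\mu)^{KT}|x_0|\ge(1-q)^T|x_0|$. ∎

### A.4 Proofs of the results in Section 4.3

**Proof of Theorem 3.** Translate $z^*$ to the origin and center the operators as in Section 4.1. Condition on $z_t=z$, and write $\xi=\xi_t$. A client's output $a$ satisfies

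$$a+hG_i(a)=z+hD_i(z)-h\xi.\tag{15}$$

Let $p$ solve $p+hG(p)=z-h\xi$. Then $p$ is independent of $i$, and $p+hG_i(p)=z+hD_i(p)-h\xi$. The resolvent $(I+hG_i)^{-1}$ is nonexpansive, so $|a-p|_2\le h\delta|z-p|_2$. Put $e=|z-a|_2$. Since $h\delta\le1/4$, the triangle inequality gives $|a-p|_2\le2h\delta e$.

Take the inner product of (15) with $2a$, and use $\mathbb E\langle D_i(z),p\rangle=\mathbb E\langle\xi,z\rangle=0$. This yields

$$\begin{aligned}(1+2h\mu)|a|_2^2&\le\|z\|^2-e^2+2h\,\mathbb E\langle D_i(z),a-p\rangle-2h\,\mathbb E\langle\xi,a-z\rangle\\&\le\|z\|^2-e^2+4h^2\delta^2\|z\|e+2h|\xi|_2e\\&\le(1+8h^4\delta^4)\|z\|^2+2h^2|\xi|_2^2.\end{aligned}$$

We have $|\xi|_2^2\le(\sigma^2+\beta^2\|z\|^2)/S$. The step size ensures $8h^4\delta^4\le h\mu/8$ and $2h^2\beta^2/S\le h\mu/2$. By convexity,

$$\mathbb E\|z_{t+1}\|^2\le|a|_2^2\le(1-h\mu/2)\|z\|^2+2h^2\sigma^2/S.$$

Iterating this inequality proves the theorem. ∎

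**Proof of Theorem 4.** Put $h=r/\mu$, $\Lambda=4/h\le L/2$ and $b=\min\{\Lambda/2,\ \delta^2/(2\Lambda)\}$. For $s\in[-\Lambda,b]$, consider the population with $\lambda_i=\mu$ and $b_i\in\{-\Lambda,b\}$, weighted so that $\mathbb Eb_i=s$. The variance of $b_i$ is $(b-s)(\Lambda+s)$. Hence the four instances with $s\in\{b,0,-b,-\Lambda\}$ are admissible.

By (14), it suffices to show that one of them has $\operatorname{spr}(M)>1-r$. Suppose that none does.

The matrix $\bar\Psi(s)=\mathbb E\Psi(A_i)$ is affine in $s$, and $I-M=\bar\Psi(s)(\mu I+sJ)$. Thus

$$n(s)=\operatorname{tr}(I-M)\qquad\text{and}\qquad\Delta(s)=\det\bar\Psi(s)$$

are polynomials of degree at most two. A real $2\times2$ matrix with $\operatorname{spr}(M)\le1$ satisfies $\det(I-M)\ge0$, $\det M\le1$ and $\operatorname{tr}(I-M)\le4$. Since $\det M=1-\operatorname{tr}(I-M)+\det(I-M)$, at each of the four points

$$0\le(\mu^2+s^2)\Delta(s)\le n(s)\le4.\tag{16}$$

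By Lagrange interpolation, every polynomial $P$ of degree at most two satisfies $P(0)=l_1P(b)+l_2P(-b)-l_3P(-\Lambda)$, with the positive weights

$$l_1=\frac{\Lambda}{2(\Lambda+b)},\qquad l_2=\frac{\Lambda}{2(\Lambda-b)},\qquad l_3=\frac{b^2}{\Lambda^2-b^2}\le\frac{b^2h^2}{12}.$$

Apply this identity to $\Delta$ and to $n$, and use (16):

$$b^2\Delta(0)\le b^2\big(l_1\Delta(b)+l_2\Delta(-b)\big)\le l_1n(b)+l_2n(-b)\le n(0)+b^2h^2/3.$$

At $s=0$ we have $M=I-\mu\bar\Psi(0)$, so both eigenvalues of $\bar\Psi(0)$ have real part at least $h$. Hence $\Delta(0)\ge h^2$ and $n(0)/\Delta(0)\le2\mu/h$. Dividing the last display by $\Delta(0)$ gives $b^2\le3\mu/h$.

If $b=\Lambda/2=2/h$, this says $r\ge4/3$, which contradicts $r<1$. Otherwise $b=\delta^2h/8$, and it says $r^3\le192\chi^{-4}$, which contradicts $r\ge6\chi^{-4/3}$. ∎
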